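# A SHORT PROOF OF A NECESSARY OPTIMALITY CONDITION INVOLVING MEASURES OF NONCOMPACTNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrange multiplier rule of Krastanov and Ribarska and their sufficient condition for tangential transversality are deduced from one elementary open mapping result. We assume their variational and measure of noncompactness conditions with a bounded correcting set and, for transversality, their density condition. Under the assumptions of the multiplier rule, a multiplier nonnegative on the whole Clarke tangent cone is also obtained. An example shows that boundedness of the correcting set cannot be dropped.

*2020 Mathematics Subject Classification.* 49K27, 49J52, 46N10.

*Key words and phrases.* Lagrange multiplier rule, tangential transversality, measure of noncompactness, open mapping.

## 1. Introduction

Since the work of Lyusternik and Graves, necessary conditions in infinite-dimensional optimization have often been obtained from open mapping theorems (cf. [6], [7] and [8]). A map that records the constraint and the cost cannot be open at a solution. Hence a suitable approximation of it misses some point, and a separation theorem provides the multiplier.

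Motivated by the calculus of variations, Krastanov and Ribarska [10] considered the minimization of a lower semicontinuous function over the graph of a bounded linear operator. They replaced the Aubin condition and the compactness of the operator, assumed in [1], by a "variational condition" and a "measure of noncompactness condition". Their main results are a sufficient condition for tangential transversality ([10, Theorem 3.2]) and a Lagrange multiplier rule ([10, Theorem 4.3]). The way to the multiplier in [10] consists of:

- a construction of two sequences, one in each of the sets involved, which reduces the correcting set to a compact polytope;
- an approximation of this polytope by a fine net, which gives tangential transversality;
- two further lemmas leading to nonseparation, which rely on a theorem proved in [2] by transfinite induction.

In this paper both theorems are obtained from a single open mapping result. We factor out the constraint, so that only points of the epigraph have to be moved. The error left by the variational condition is covered, once, by finitely many balls of radius $q<1$, and their centers are cancelled by finitely many approximately tangent directions. This leaves an error smaller than the original displacement by a fixed factor, and one geometric iteration removes it. Neither the compact polytope nor the nonseparation lemmas are needed, and the multiplier rule no longer depends on transversality. Apart from the separation theorem, we quote only the equivalence of two definitions of a uniform tangent set, which is a preliminary in [10] as well.

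The individual tools are known. Compact correcting sets go back to Borwein and Strojwas [4], and partial compactness conditions were used for openness by Jourani and Thibault [9]. The cancellation of a finite net by tangent directions is taken from [10] (cf. also [1] and the treatment of massive sets in [2]), and so is the final separation. The iteration is that of Lyusternik and Graves; a different geometric iteration, based on [11], appears in [10]. The simplification comes from working in the quotient and from cancelling the net *before* iterating.

Throughout, the correcting set is bounded. This is assumed in [10, Theorem 3.2] and used in the proof of [10, Theorem 4.3], although the assumptions printed before the latter theorem do not bound its $Y$-component. Example 4.4 shows that the multiplier rule is false without this bound.

Section 2 fixes the setting. Section 3 contains the open mapping result and the sufficient condition for tangential transversality. The multiplier rule is proved in Section 4.

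## 2. Preliminaries

Let $X$ and $Y$ be real Banach spaces, let $L:Y\to X$ be a bounded linear operator, and let $\varphi:X\times Y\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $(\bar x,\bar y)$. The spaces
$$Z:=X\times Y\times\mathbb R\qquad\text{and}\qquad W:=X\times\mathbb R$$
carry the maximum norm. Closed unit balls are denoted by $\bar{\mathbf B}$, with an index when the space is not $Z$. Cones contain the origin. We put
$$A:=\operatorname{epi}\varphi,\qquad \bar z:=(\bar x,\bar y,\varphi(\bar x,\bar y)),\qquad S:=\{(Ly,y):y\in Y\},\qquad S_-:=S\times(-\infty,0].$$
The constraint is factored out by the operators
$$P(x,y,r):=x-Ly,\qquad \pi(x,y,r):=(x-Ly,\,r).$$
Both have norm at most $\kappa:=1+\|L\|$. The operator $\pi$ maps $Z$ onto $W$ and its kernel is $S\times\{0\}$.

The ball measure of noncompactness $\mu(Q)$ of a set $Q\subset X$ is the infimum of all $r>0$ such that finitely many balls of radius $r$ cover $Q$. The following notion is from [2].

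**Definition 2.1.** Closed sets $A$ and $B$ are *tangentially transversal* at $\bar z\in A\cap B$ if there are $\Omega,\delta,\alpha>0$ with the following property. For all distinct $z^A\in A$ and $z^B\in B$ in $\bar z+\delta\bar{\mathbf B}$ there are $t_m\searrow0$ and $w_m^A,w_m^B\in\Omega\bar{\mathbf B}$ such that $z^A+t_mw_m^A\in A$, $z^B+t_mw^B_m\in B$ and
$$\|z^A-z^B+t_m(w_m^A-w_m^B)\|\le\|z^A-z^B\|-\alpha t_m .$$

**Definition 2.2.** A bounded set $D\subset Z$ is a *uniform tangent set* to $A$ at $\bar z$ if for every $\sigma>0$ there is $\delta>0$ with the following property. For all $v\in D$ and $z\in A\cap(\bar z+\delta\bar{\mathbf B})$ there is $\lambda>0$ such that $A$ meets $z+t(v+\sigma\bar{\mathbf B})$ whenever $t\in[0,\lambda]$.

Bivas, Ribarska and Valkov [3] proved that an equivalent definition is obtained if $\lambda$ is required to depend only on $\sigma$, and not on $v$ and $z$. We use the definition in this form.

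The accuracy with which a direction $h\in Z$ is tangent to $A$ is measured by
$$p(h):=\inf_{\delta>0}\ \sup\left\{\frac{\operatorname{dist}(z+th,A)}{t}:\ z\in A\cap(\bar z+\delta\bar{\mathbf B}),\ 0<t\le\delta\right\}.$$
This is Clarke's directional derivative of the distance function (cf. [5]), with base points taken in $A$. By definition, the Clarke tangent cone to $A$ at $\bar z$ is
$$\widehat T:=\{h\in Z:\ p(h)=0\}.$$
It contains $(\mathbf 0,\mathbf 0,s)$ for all $s\ge0$, because $A$ is an epigraph. The next fact is standard.

**Lemma 2.3.** *The function $p$ is sublinear and $0\le p(h)\le\|h\|$. In particular, $\widehat T$ is a convex cone.*

*Proof.* The bounds and positive homogeneity are clear. For $z\in A$ and $t>0$ choose $z'\in A$ with $\|z+th-z'\|\le\operatorname{dist}(z+th,A)+t^2$. Then
$$\operatorname{dist}(z+t(h+k),A)\le\operatorname{dist}(z+th,A)+t^2+\operatorname{dist}(z'+tk,A).$$
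Since $z'\to\bar z$ as $z\to\bar z$ and $t\searrow0$, division by $t$ gives $p(h+k)\le p(h)+p(k)$. $\square$

## 3. A sufficient condition for openness and tangential transversality

We recall the "large" approximating cone of [10].

**Definition 3.1.** Let $\eta>0$. A vector $h\in Z$ belongs to $D_\eta$ if there is $\delta(h)>0$ such that
$$A\cap(\bar z+\delta(h)\bar{\mathbf B})+th\subset A+t\eta\|Ph\|\bar{\mathbf B}\qquad\text{for all }t\in[0,\delta(h)].$$

The only property of this cone needed in the proofs is the immediate estimate
$$p(h)\le\eta\|Ph\|\qquad\text{for all }h\in D_\eta. \tag{3.1}$$
The basic assumptions are the following.

**(A1)** *Variational condition.* There are $\delta>0$, a uniform tangent set $D$ to $A$ at $\bar z$ and a correcting set $U=U_X\times U_Y\times U_{\mathbb R}\subset Z$ such that
$$A\cap(\bar z+\delta\bar{\mathbf B})+t(\bar{\mathbf B}_X,\mathbf 0,0)\subset A+tU+tD\qquad\text{for all }t\in[0,\delta].$$

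**(A2)** *Measure of noncompactness condition.* The set $U$ is bounded, and $P(U)=U_X-L(U_Y)$ satisfies $\mu(P(U))<1$.

Under these assumptions we fix any $q$ and $M$ with
$$\mu(P(U))<q<1,\qquad U\subset M\bar{\mathbf B},\qquad\text{and put}\qquad N:=1+\kappa M+q .$$

**Proposition 3.2** (Open mapping result). *Assume (A1), (A2) and*

**(H)** *for every $a\in N\bar{\mathbf B}_W$ there is $h\in Z$ with $\|a-\pi h\|+\kappa p(h)<1-q$.*

*Then there are $K,\rho>0$ such that for all $z\in A\cap(\bar z+\rho\bar{\mathbf B})$ and $b\in\rho\bar{\mathbf B}_W$ there is $z'\in A$ with*
$$\pi z'=\pi z+b\qquad\text{and}\qquad\|z'-z\|\le K\|b\| .$$

*Proof.* By (A2), the set
$$\Sigma:=P(U)\times\big(U_{\mathbb R}+[-1,1]\big)\subset(1+\kappa M)\bar{\mathbf B}_W$$
is covered by finitely many closed balls of radius $q$. We may assume that each of them meets $\Sigma$, so their centers $a_1,\dots,a_m$ lie in $N\bar{\mathbf B}_W$. By (H) there are $h_1,\dots,h_m\in Z$ and $\sigma>0$ such that
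$$\theta:=q+\max_i\big(\|a_i-\pi h_i\|+\kappa p(h_i)\big)+2\kappa\sigma<1 .$$
Since $D$ is a uniform tangent set and the vectors $h_i$ are finitely many, there is $\delta_1\in(0,\delta]$ such that
$$\operatorname{dist}(z+tv,A)<\sigma t,\qquad\operatorname{dist}(z+th_i,A)<(p(h_i)+\sigma)t \tag{3.2}$$
for all $z\in A\cap(\bar z+\delta_1\bar{\mathbf B})$, $t\in(0,\delta_1]$, $v\in D$ and $i\le m$. Put
$$K_0:=1+M+\sup_{v\in D}\|v\|+2\max_i\|h_i\|+2\sigma,\qquad\rho_0:=\frac{\delta_1}{1+K_0}.$$

**1st step: An approximate solution.** We claim that for all $z\in A\cap(\bar z+\rho_0\bar{\mathbf B})$, $t\in(0,\rho_0]$ and $c\in\bar{\mathbf B}_W$ there is $z^+\in A$ with
$$\|z^+-z\|\le K_0t\qquad\text{and}\qquad\|\pi z+tc-\pi z^+\|\le\theta t. \tag{3.3}$$

Let $c=(e,s)$. By (A1) there are $u=(u_X,u_Y,u_{\mathbb R})\in U$ and $v\in D$ such that
$$z_1:=z+tg-tv\in A,\qquad\text{where}\quad g:=(e,\mathbf 0,0)-u .$$
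Since $c-\pi g=(Pu,\ s+u_{\mathbb R})\in\Sigma$, there is $i$ with $\|c-\pi g-a_i\|\le q$.

Now apply (3.2) twice: at $z_1$ in the direction $v$, and at the resulting point in the direction $h_i$. We obtain $z_2,z^+\in A$ with
$$\|z_2-(z+tg)\|\le\sigma t,\qquad\|z^+-(z_2+th_i)\|\le(p(h_i)+\sigma)t .$$
Both applications are legitimate, because $z_1$ and $z_2$ lie within $K_0t$ of $z$, hence within $\delta_1$ of $\bar z$. Thus
$$z^+=z+t(g+h_i+\omega)\qquad\text{with}\quad\|\omega\|\le p(h_i)+2\sigma .$$
This gives the first inequality in (3.3). The second follows from
$$\|c-\pi(g+h_i+\omega)\|\le\|c-\pi g-a_i\|+\|a_i-\pi h_i\|+\kappa\|\omega\|\le\theta .$$

**2nd step: An exact solution.** Put $K:=K_0/(1-\theta)$ and $\rho:=\rho_0/(1+K)$. Let $z$ and $b$ be as in the statement; we may assume $b\ne\mathbf 0$. Put $a:=\pi z+b$ and $t_n:=\theta^n\|b\|$. Starting from $z^0:=z$, we construct $z^n\in A$ with
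$$\|a-\pi z^n\|\le t_n,\qquad\|z^{n+1}-z^n\|\le K_0t_n .$$
If $z^0,\dots,z^n$ have been found, then $\|z^n-\bar z\|\le\rho+K\|b\|\le\rho_0$. So the first step applies to $z^n$, $t_n$ and $c:=(a-\pi z^n)/t_n$, and it provides $z^{n+1}$. The sequence is Cauchy and $A$ is closed. Its limit $z'\in A$ satisfies $\pi z'=a$ and $\|z'-z\|\le K\|b\|$. $\square$

The third assumption of [10, Theorem 3.2] is the following.

**(A3)** *Density condition.* There are $R>0$ and $\eta>0$ such that the closure of $D_\eta+(\widehat T\cap R\bar{\mathbf B})-S_-$ contains $\bar{\mathbf B}$ and
$$\eta<\frac{1-q}{\kappa N(1+\kappa R)} . \tag{3.4}$$

For the admissible choice $M=2\sup\{\|z\|:z\in U\cup D\}+1$, inequality (3.4) is exactly the bound imposed in [10].

**Lemma 3.3.** *Condition (A3) implies (H).*

*Proof.* Let $a=N(x,r)$ with $\|(x,r)\|\le1$, and let $\tau>0$. By (A3) there are $k_1\in D_\eta$, $k_2\in\widehat T\cap R\bar{\mathbf B}$, $y\in Y$ and $s\ge0$ with
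$$\|k_1+k_2-(Ly,y,-s)-(x,\mathbf 0,r)\|\le\tau .$$
Put $k:=k_1+k_2+(\mathbf 0,\mathbf 0,s)$. Applying $\pi$ gives $\|\pi k-(x,r)\|\le\kappa\tau$. The $X$-component of this estimate yields $\|Pk_1\|\le1+\kappa R+\kappa\tau$. Moreover, $p(k)\le p(k_1)\le\eta\|Pk_1\|$ by Lemma 2.3 and (3.1). Hence $h:=Nk$ satisfies
$$\|a-\pi h\|+\kappa p(h)\le\kappa N\big(\tau+\eta(1+\kappa R+\kappa\tau)\big).$$
By (3.4), the right-hand side is less than $1-q$ for small $\tau$. $\square$

**Theorem 3.4** ([10, Theorem 3.2]). *Assume (A1), (A2) and (A3). Then $A=\operatorname{epi}\varphi$ and*
$$B:=\big(S+(\bar x,\bar y)\big)\times(-\infty,\varphi(\bar x,\bar y)]$$
*are tangentially transversal at $\bar z$.*

*Proof.* By Lemma 3.3, Proposition 3.2 applies; let $K$ and $\rho$ be its constants. We conclude as in [2, Proposition 2.7]. Let $z^A\in A$ and $z^B\in B$ be distinct points of $\bar z+\rho\bar{\mathbf B}$, and let
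$$w:=\frac{z^B-z^A}{\|z^B-z^A\|},\qquad0<t\le\min\{\rho/\kappa,\ \|z^A-z^B\|\}.$$
Proposition 3.2 with $z:=z^A$ and $b:=t\pi w$ gives a point $z^A+tw^A\in A$ with $\pi w^A=\pi w$ and $\|w^A\|\le K\kappa$. Then $w^B:=w^A-w$ lies in $\ker\pi=S\times\{0\}$, so $z^B+tw^B\in B$. Finally,
$$\|z^A-z^B+t(w^A-w^B)\|=\|z^A-z^B+tw\|=\|z^A-z^B\|-t .$$
Thus Definition 2.1 is satisfied with the constants $K\kappa+1$, $\rho$ and $1$. $\square$

## 4. A Lagrange multiplier rule

Consider the problem
$$\varphi(x,y)\to\min\quad\text{subject to}\quad(x,y)\in S+(\bar x,\bar y). \tag{4.1}$$
When $(\bar x,\bar y)\in S$, the constraint is $(x,y)\in S$, as in [10, Theorem 4.3].

**Lemma 4.1.** *Let $(\bar x,\bar y)$ be a local solution of (4.1), and assume (A1) and (A2). Then (H) fails, and hence so does (A3).*

*Proof.* Suppose that (H) holds. For small $t>0$, Proposition 3.2 gives $z'=(x,y,r)\in A$ with $\pi z'=\pi\bar z-(\mathbf 0,t)$ and $\|z'-\bar z\|\le Kt$. Then $(x,y)$ is feasible, lies within $Kt$ of $(\bar x,\bar y)$, and satisfies $\varphi(x,y)\le r=\varphi(\bar x,\bar y)-t$. This contradicts local optimality. The assertion about (A3) follows from Lemma 3.3. $\square$

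**Theorem 4.2** (Lagrange multiplier rule, [10, Theorem 4.3]). *Let $(\bar x,\bar y)$ be a local solution of (4.1), and assume (A1) and (A2). Let $\varepsilon>0$ and*
$$0<\eta<\frac{1-q}{\kappa N(1+\kappa/\varepsilon)} .$$
*Then for every convex cone $C\subset D_\eta$ there is $\xi=(\xi_1,\xi_2,\xi_3)\in X^*\times Y^*\times\mathbb R$ such that*

(i) $\|\xi\|=1$;

(ii) $\xi_3\ge0$;

(iii) $\langle\xi_1,u\rangle+\langle\xi_2,v\rangle=0$ *for all* $(u,v)\in S$;

(iv) $\langle\xi,h\rangle\ge0$ *for all* $h\in C$;

(v) $\langle\xi,h\rangle\ge-\varepsilon$ *for all* $h\in\widehat T\cap\bar{\mathbf B}$.

*Proof.* Put $R:=1/\varepsilon$, so that (3.4) holds. Since (A3) fails and $C\subset D_\eta$, some $\zeta\in\bar{\mathbf B}$ lies outside the closure of the convex set
$$\Gamma:=C+(\widehat T\cap R\bar{\mathbf B})-S_- .$$
By the separation theorem there is $\xi\in Z^*$ with $\|\xi\|=1$ and
$$\langle\xi,h\rangle\ge\langle\xi,\zeta\rangle\ge-1\qquad\text{for all }h\in\Gamma .$$
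The set $\Gamma$ contains each of $-S_-=S\times[0,\infty)$, $C$ and $\widehat T\cap R\bar{\mathbf B}$. A linear functional bounded below on a cone is nonnegative on it, so the first two sets give (ii), (iii) and (iv). The third gives (v). $\square$

This completes the proof of both theorems of [10]. If (iv) is relaxed, the error $\varepsilon$ in (v) can be removed, and one multiplier serves for all $\eta$.

**Corollary 4.3.** *Let $(\bar x,\bar y)$ be a local solution of (4.1), and assume (A1) and (A2). Then there are $\xi\in Z^*$ satisfying (i)–(iii) and $c>0$ such that $\langle\xi,h\rangle\ge-c\,p(h)$ for all $h\in Z$. In particular, for every $\eta>0$,*
$$\langle\xi,h\rangle\ge0\quad\text{on }\widehat T\qquad\text{and}\qquad\langle\xi,h\rangle\ge-c\eta\|Ph\|\quad\text{on }D_\eta .$$

*Proof.* Put $\gamma:=(1-q)/(2\kappa)$ and $G:=\{h:p(h)\le\gamma\}$. Since (H) fails, some $a\in W$ is at distance at least $(1-q)/2$ from the convex set $\pi(G)$. Hence some nonzero $\ell\in W^*$ is bounded below on $\pi(G)$. The functional $\xi:=\ell\circ\pi$ vanishes on $S\times\{0\}$ and is nonzero because $\pi$ is onto. Normalize it, and choose $c>0$ with $\xi\ge-c\gamma$ on $G$.

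Applying this to $\gamma h/(p(h)+\tau)$ and letting $\tau\searrow0$ gives $\langle\xi,h\rangle\ge-c\,p(h)$. The remaining assertions follow from $p(\mathbf 0,\mathbf 0,1)=0$, the definition of $\widehat T$ and (3.1). $\square$

The Aubin condition of [1] is (A1) with $D=\{\mathbf 0\}$ and $U=\{\mathbf 0\}\times K\bar{\mathbf B}_Y\times[-K,K]$ for some $K>0$. If $L$ is compact, then $\mu(P(U))=0$. So Corollary 4.3 contains the multiplier rule of [1] quoted as [10, Corollary 2.2].

Finally, we show that in (A2) it is not enough to require that $U_{\mathbb R}$ be bounded and $\mu(P(U))<1$.

**Example 4.4.** Let $X=Y=\ell^2$ and $L=0$, so that $S=\{\mathbf 0\}\times Y$. Put $Jy:=(y_n/n)_{n\ge1}$ and $f(y):=\sum_n y_n/n$. The closed sets
$$A_1:=\{(Jy,y,r):\ r\ge f(y)\},\qquad A_2:=\{(x,y,r):\ \|x\|\,\|y\|\ge1,\ r\ge-1\}$$
form together the epigraph $A=A_1\cup A_2$ of a proper lower semicontinuous function $\varphi$. The origin is the only point of $S$ where $\varphi$ is finite. Hence it solves (4.1), and $\bar z=\mathbf 0$.

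Condition (A1) holds with $\delta=1$, $D=\{\mathbf 0\}$ and $U=\frac12\bar{\mathbf B}_X\times Y\times\{0\}$. Indeed, given $(x,y,r)\in A\cap\bar{\mathbf B}$, $e\in\bar{\mathbf B}_X$ and $t>0$, choose $x'\ne\mathbf 0$ within $t/2$ of $x+te$, and then $y'$ with $\|x'\|\,\|y'\|\ge1$. Then $(x',y',r)\in A_2$ and $(x+te,y,r)\in(x',y',r)+tU$. Moreover, $U_{\mathbb R}$ is bounded and $\mu(P(U))\le1/2$.

Near the origin $A$ coincides with the closed convex cone $A_1$, so $A_1\subset D_\eta$ for every $\eta>0$. Suppose that $\xi$ satisfies (iii) and (iv) with $C=A_1$. By (iii), $\xi_2=\mathbf 0$. Let $e_n$ be the unit vectors of $\ell^2$. Applying (iv) to $\pm(Je_n,e_n,1/n)$ shows that every coordinate of $\xi_1\in\ell^2$ equals $-\xi_3$. Therefore $\xi=\mathbf 0$, and (i) fails.

## References

[1] S. R. Apostolov, M. I. Krastanov and N. K. Ribarska, *Sufficient condition for tangential transversality*, J. Convex Anal. **27** (2020), 19–30.

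[2] M. Bivas, M. Krastanov and N. Ribarska, *On tangential transversality*, J. Math. Anal. Appl. **481** (2020), 123445; arXiv:1810.01809.

[3] M. Bivas, N. Ribarska and M. Valkov, *Properties of uniform tangent sets and Lagrange multiplier rule*, C. R. Acad. Bulgare Sci. **71** (2018), 875–884; arXiv:1712.01540, Theorem 2.3.

[4] J. M. Borwein and H. M. Strojwas, *Tangential approximations*, Nonlinear Anal. **9** (1985), 1347–1366.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[6] A. V. Dmitruk, A. A. Milyutin and N. P. Osmolovskii, *Lyusternik's theorem and the theory of extrema*, Russian Math. Surveys **35** (1980), no. 6, 11–51.

[7] L. M. Graves, *Some mapping theorems*, Duke Math. J. **17** (1950), 111–114.

[8] A. D. Ioffe, *Variational Analysis of Regular Mappings: Theory and Applications*, Springer, 2017.

[9] A. Jourani and L. Thibault, *Verifiable conditions for openness and regularity of multivalued mappings in Banach spaces*, Trans. Amer. Math. Soc. **347** (1995), 1255–1268.

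[10] M. I. Krastanov and N. K. Ribarska, *A necessary optimality condition involving measures of noncompactness*, Pure Appl. Funct. Anal. **6** (2021), 1361–1381.

[11] N. Ribarska, *On a property of compactly epi-Lipschitz sets*, C. R. Acad. Bulgare Sci. **72** (2019), 170–173.
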